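# Minimax Limits on Stickiness in Blind Calibration with Random-Walk Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider blind calibration of sensors that switch among several signals according to unknown schedules. Yang, Zhong and Tay showed that a gain is identifiable if the signal dynamics are known and the sensor stays with one signal for three consecutive samples. We ask how much of this stickiness is needed to estimate the gain from $T$ samples. Our signals are independent Gaussian random walks in $\mathbb R^d$ with a common known step covariance. The observation noise is Gaussian with known covariance, and the schedules are arbitrary but do not depend on the signal values. We determine two minimax mean square errors up to logarithmic factors, in the worst case over the initial laws of the signals. With $K$ signals and no stickiness, the error is $\min\{1,\,1/T+(K/T)^{1+d/2}\}$. With any number of signals and at least $M$ immediate rereadings of a signal, it is $\min\{1,\,1/M+T^{1-d/2}/M^2\}$. The lower bounds hold for networks of any size. One estimator, which uses a single sensor and knows neither $K$ nor $M$, attains both.**

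***Index Terms*—Blind calibration, sensor network, minimax lower bound, data association, broken sample**

## I. INTRODUCTION

A sensor's readings cannot be interpreted until its gain is known. Blind calibration estimates the gain without access to the true signals, and therefore needs a structural assumption, such as a signal subspace [2], [3]. Yang, Zhong and Tay [1] assume instead that each signal follows a known dynamic model, and they let sensors switch between signals. They prove identifiability for a sensor that stays with one signal for three samples, and build this stickiness into a Bayesian model. In their experiments, the offline method comes close to a benchmark that knows the sensor clusters. Their results do not say whether stickiness can be dispensed with, or when that benchmark can be approached.

For random-walk signals, estimating a gain amounts to estimating a diffusion coefficient from unlabeled positions. In [4], this is done by belief propagation over the matchings between two snapshots, and [5] gives thresholds for recovering the matching itself. Reading a diffusion coefficient from the decay of Fourier modes is an established experimental technique [6], and our estimator borrows that idea.

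A sample of pairs whose matching is lost is called a broken sample. In [7], a broken Gaussian sample is shown to carry, at zero correlation, only as much information as a single pair. Detection limits are obtained in [8], [9], and estimation rates that are uniform in the batch size in [10]. The loss of Fisher information in multi-object tracking is studied in [11], and minimax rates for learning a displacement field from unlabeled snapshots in [12]. In these works, the sampling design is given. A switching sensor instead reports one value at a time, and it may read some signals in bursts, others periodically and others once. To the best of our knowledge, no minimax rate is known for such unknown schedules.

In this paper, we study independent Gaussian random walks with a common known step covariance. This is the model fitted to temperature data in [1]. The schedules do not depend on the signal values. Our contributions, with all rates and thresholds up to logarithmic factors, are as follows:

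- With $K$ signals, we show that stickiness is unnecessary as long as $K\ll T$. The known-cluster error $1/T$ is attainable for all schedules and initial laws exactly when $K\lesssim T^{d/(d+2)}$. For scalar signals, this threshold is $T^{1/3}$.
- With no limit on the number of signals, we find the error as a function of the number $M$ of immediate rereadings. For scalar signals, about $T^{1/4}$ rereadings are necessary and sufficient for consistency.
- For the lower bounds, we bound the Fisher information of a broken sample far from independence, using cyclic rematchings as control variates. For the upper bounds, we construct a statistic that discards regions dominated by heavily read signals and has negligible bias.

Section II gives the model and the two theorems. Section III proves the lower bounds, Section IV presents and analyzes the estimator, and Section V concludes.

*Notations.* We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma I_d)$, and let $(m)_k=m(m-1)\cdots(m-k+1)$ and $\Lambda=\lceil\log T\rceil$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and the noise covariance $R$, and $T$ is assumed to exceed such a constant. We write $f\approx g$ if $\Lambda^{-C}g\le f\le\Lambda^Cg$. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$, and an event holds *w.h.p.* if its complement has negligible probability.

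## II. PROBLEM FORMULATION AND MINIMAX RATES

Consider $N$ sensors and $K$ signals in $\mathbb R^d$. For $t=1,\dots,T$, let

$$y_n(t)=\alpha_n\theta_{s_n(t)}(t)+\beta_n+w_n(t),\qquad \theta_k(t)=\theta_k(t-1)+\epsilon_k(t).\tag{1}$$

The variables $w_n(t)\sim\mathcal N(0,R)$, $\epsilon_k(t)\sim\mathcal N(0,I_d)$ and $\theta_k(0)\sim\mathcal N(\bar\theta_k,V_k)$ are independent, and $R\succeq0$ is known. A known common positive definite step covariance reduces to $I_d$ by whitening. The list of initial laws, called the *library*, is also known.

The gains $\alpha_n\in[1/2,2]$, the offsets $\beta_n$ and the deterministic *schedules* $s_n(\cdot)$ are unknown. Random schedules that are independent of the signals and noises are covered by conditioning. Define

$$\mathcal R(T,K)=\sup_{\text{libraries of size }K}\ \inf_{\hat\alpha}\ \sup_{\alpha,\beta,s}\ \mathbb E(\hat\alpha-\alpha_1)^2,$$

where $\hat\alpha$ may use all $N$ records. A *repeat* is a time $t$ with $s_n(t)=s_n(t-1)$. Define $\mathcal R'(T,M)$ in the same way, but with libraries of any finite size and with schedules that each have at least $M$ repeats.

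**Theorem 1.** *Under model (1), for all $N,K\ge1$,*

$$\mathcal R(T,K)\approx\min\Big\{1,\ \frac1T+\Big(\frac KT\Big)^{1+d/2}\Big\}.$$

**Theorem 2.** *Under model (1), for all $N\ge1$ and $1\le M<T$,*

$$\mathcal R'(T,M)\approx\min\Big\{1,\ \frac1M+\frac{T^{1-d/2}}{M^2}\Big\}.$$

*If $d=1$ and $M\le T^{1/4}/\Lambda$, then $\mathcal R'(T,M)\ge c$.*

For comparison, suppose that the schedule is known and $K\le T/2$. Then at least $T/2$ pairs $s<t$ are successive readings of one signal. Each gives the unbiased estimate $(|y_1(t)-y_1(s)|^2-2\operatorname{tr}R)/(d(t-s))$ of $\alpha_1^2$. This estimate has bounded variance and is independent of all but two of the others. The known-cluster error is therefore $O(1/T)$.

The exponent in Theorem 1 has a simple interpretation. A typical reading is followed within $O(K)$ steps by another reading of the same signal, which has moved by $O(\sqrt K)$. The signals are spread over a width of at least $\sqrt T$. The record thus covers about $(T/K)^{1+d/2}$ space-time cells, and in the worst case each cell carries bounded information, however many readings it contains.

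## III. LEAST FAVORABLE SWITCHING MODELS

In this section, we prove the lower bounds. All sensors follow the same schedule and have gain $\sqrt v$ and offset zero, where $v\in[1,1.1]$. Their data are then noisy copies of $x(t)=\sqrt v\,\theta_{s(t)}(t)$, so it suffices to bound the information in $x(1:T)$.

We use Le Cam's two-point method [13]. If the Fisher information is at most $\mathcal I$, then the total variation distance between the laws at $v$ and $v'$ is at most $|v-v'|\sqrt{\mathcal I}/2$. Moreover, two parameter values whose laws are within distance $1/2$ force a risk of at least $c|v-v'|^2$.

A sensor that always reads one centered signal gives $\mathcal I\le dT/2$. Hence both risks are at least $c/T$.

### A. From a Switching Model to a Risk Bound

Fix an integer $m\ge1$ such that $\ell=\sqrt{T/m}$ exceeds a large constant. Let $L=\lfloor\ell\rfloor$, and measure signal values in units of $\sqrt m$.

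Let $\rho_0$ be the density of $\ell S+U$. Here $S$ has independent coordinates with density $\operatorname{sech}(\cdot)/\pi$, and $U$ is independent of $S$ and uniform on $\{0,\dots,L-1\}^d$. Put $\rho=\rho_0*\phi_{5\ell^2}$. Each derivative of sech is bounded by a multiple of sech, and $\operatorname{sech}''\le\operatorname{sech}$. Therefore, for $|a|\le4$,

$$|\partial^a\rho|\le C\ell^{-|a|}\rho,\quad \rho(x+z)\le e^{C|z|/\ell}\rho(x),\quad \rho(x)\le C\ell^{-d}e^{-|x|/\ell},\quad \Delta\rho_0\le d\ell^{-2}\rho_0.\tag{2}$$

A *scenario* with parameter $v$ is a random schedule, together with a probability density $\nu\le T\rho_0$ for each signal that it uses. Given these, the first readings of the signals are independent with densities $\nu*\phi_{5\ell^2}$. Each signal then continues as a random walk with variance $v/m$ per step.

**Lemma 1.** *Suppose that, for each $v\in[1,1.1]$, a scenario uses at most $K_0$ signals and has at least $M$ repeats with probability at least $0.99$. Suppose that some data set determining $x(1:T)$ has Fisher information at most $\mathcal I$. Then there is a library of at most $K_0\Lambda^{3d+1}$ signals for which the minimax risk, over schedules with at least $M$ repeats, is at least $c/(1+\mathcal I)$.*

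*Proof:* We use the original units. For each $\bar\theta\in(\sqrt T/\Lambda)\mathbb Z^d$ with $|\bar\theta|\le\sqrt T\Lambda^2$, put $K_0$ signals with initial law $\mathcal N(\bar\theta,TI_d)$ in the library.

When the scenario asks for a new signal at time $t$, draw $z$ from its density $\nu$. Then draw a lattice point $\bar\theta$ with probability proportional to $\phi_\varsigma(\bar\theta-z/\sqrt v)$, where $\varsigma=5T/v-T-t\in[2T,4T]$. Take an unused signal with that mean.

If $\bar\theta$ were continuous, the first reading would have exactly the required law. By Poisson summation, replacing the Gaussian integral by a lattice sum causes a relative error $O(e^{-c\Lambda^2})$. Since $\nu\le T\rho_0$, the probability that $|\bar\theta|>\sqrt T\Lambda^2$ is negligible.

These choices use no signal values. Condition them on giving an admissible schedule. The laws at $v=1$ and $v=1+0.1/\sqrt{1+\mathcal I}$ are then within total variation distance $0.1$, and the two-point method applies. ∎

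### B. Rare Repeats

*Proof of the lower bound in Theorem 2:* If $M>T/1000$, the bound $c/T$ suffices. Otherwise, take $m=1$ and $\pi_0=400M/T$, and split time into consecutive pairs. Independently for each pair, read one new signal twice with probability $\pi_0$, and otherwise read two new signals. All first readings have density $\rho$, as does the last reading if $T$ is odd. By Chebyshev's inequality, there are at least $M$ repeats with probability at least $0.99$.

Each pair has density

$$p=(1-\pi_0)\rho(x)\rho(y)+\pi_0\rho(x)\phi_v(y-x).$$

Bounding $p$ below by each of its two terms and using (2) gives $\int(\partial_vp)^2/p\,dy\le C\min\{\pi_0\rho(x),\pi_0^2\}$. Hence

$$\mathcal I\le C\min\{M,\ M^2T^{d/2-1}\Lambda^d\}.$$

Lemma 1 gives both lower bounds in the theorem. ∎

### C. Shuffled Rounds

We now construct the scenario for Theorem 1, with $m\ge2$. Take ten groups of $m$ *threads*, each thread holding one signal at a time. Divide time into rounds of length $m$, completing the last round if necessary, and assign the rounds to the groups cyclically.

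In each round, the threads of the active group draw independent uniform marks in $[0,1]$ and are read in the order of their marks. If a thread has ranks $r,r'$ in two successive rounds of its group, its signal moves between the readings with variance

$$\sigma=v\big(10+(r'-r)/m\big)\in[9,12.1].$$

The spreading of the signals would reveal $v$. We cancel it by stochastic resetting [14]. First readings of threads have density $\rho$. Before each later reading, with probability $\eta=1-e^{-13d/\ell^2}$, the thread takes a new signal with

$$\nu=\big[\rho_0-(1-\eta)\rho_0*\phi_\sigma\big]/\eta .$$

By (2), $\rho_0*\phi_\sigma\le e^{d\sigma/(2\ell^2)}\rho_0$, so $\nu$ is a probability density with $c\rho_0\le\nu\le T\rho_0$. The expected number of signals used is at most $Cm$.

Given the marks, two successive readings of a thread have density

$$p_\sigma(x,y)=\rho(x)\big[(1-\eta)\phi_\sigma(y-x)+\rho(y)-(1-\eta)\rho*\phi_\sigma(y)\big].$$

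Both of its marginals are $\rho$, and

$$p_\sigma\ \ge\ \underline p(x,y):=c\rho(x)\big[e^{-|y-x|^2/18}+\ell^{-2}\rho(y)\big].\tag{3}$$

We reveal the unordered set of (mark, reading) pairs in each round. For each group, these sets form a Markov chain whose one-round law does not depend on $v$. The Fisher information is therefore a sum of at most $T/m$ terms, each being the information in the sets of two successive rounds of one group. Denote these two sets by $\mathcal D$.

**Proposition 1.** *The Fisher information in $\mathcal D$ is at most $C\Omega$, where $\Omega=1+\int\min\{1,m\rho\}\le C\ell^d\Lambda^d$.*

*Proof of the lower bound in Theorem 1:* Proposition 1 gives $\mathcal I\le C(T/m)^{1+d/2}\Lambda^d$. Take $m=\lfloor c\min\{T,K\Lambda^{-3d-1}\}\rfloor$ and apply Lemma 1 with $K_0=Cm$ and $M=0$. If $m<2$, the bound $c/T$ already suffices. ∎

### D. Information in Two Rounds

Write $\xi_i=(X_i,Y_i)$ for the data of thread $i$, where $X_i=(u_i,x_i)$ and $Y_i=(u_i',y_i)$ include the marks. Integrals over $X$ and $Y$ include the marks.

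Given these data, draw independent Bernoulli variables $\delta_i$ with means $\underline p(\xi_i)/p_{\sigma_i}(\xi_i)$. Replace $\xi_i$ by a blank when $\delta_i=0$. The resulting *retained pairs* are i.i.d., with subprobability density $\underline p$.

For a function $f$ of $k$ pairs, let $\|f\|^2=\int f^2/\underline p^{\otimes k}$. For $k=1$, define the seminorm

$$\|f\|_*^2=\operatorname{Var}\Big(\mathbb E\Big[\sum_i\delta_i\frac{f(\xi_i)}{\underline p(\xi_i)}\,\Big|\,\mathcal D\Big]\Big),\qquad\text{so that}\qquad \|f\|_*^2\le m\|f\|^2.\tag{4}$$

For a function $\Phi$ of $j$ pairs, let $\Phi_{(k)}$ be the sum of its marginals over all ordered $k$-tuples of distinct indices.

**Lemma 2.** *Let $2\le j\le m$, and let $\Phi'$ be obtained from $\Phi$ by permuting its $Y$-arguments. If both have finite norm, then*

$$\|\Phi_{(1)}-\Phi'_{(1)}\|_*^2\le2m^2\sum_{k=2}^j\frac{\|\Phi_{(k)}\|^2+\|\Phi'_{(k)}\|^2}{k!\,(m)_k}.$$

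*Proof:* Let $W$ be the average of $\Phi(\xi_{i_1},\dots,\xi_{i_j})\prod_l\delta_{i_l}/\underline p(\xi_{i_l})$ over distinct indices, and define $W'$ from $\Phi'$ in the same way. For bounded $F$,

$$\mathbb E[F(\mathcal D)W]=\int F(\mathcal D)\,\Phi(\xi_1,\dots,\xi_j)\prod_{i>j}p_{\sigma_i}(\xi_i)\,d\xi .$$

Permuting $Y_1,\dots,Y_j$ changes neither $\mathcal D$ nor the $\sigma_i$ with $i>j$. Hence $\mathbb E[W-W'\mid\mathcal D]=0$.

Apply Hoeffding's decomposition [15] in the retained pairs. The linear part of $W$ is $m^{-1}\sum_i\delta_i\Phi_{(1)}(\xi_i)/\underline p(\xi_i)$, up to a constant. Each of the $\binom mk$ orthogonal components of order $k$ has norm at most $\|\Phi_{(k)}\|/(m)_k$. After conditioning on $\mathcal D$, the linear part of $W-W'$ is the negative of its higher-order part. This gives the bound. ∎

Call $f(X,Y)$ *balanced* if $\int f\,dX=0$ and $\int f\,dY=0$. Put $E(z)=e^{-|z|^2/30}$. Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_z=\psi(\cdot-z)$. We use three kinds of functions.

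- A function is *local* if it equals $\int f_z\,dz$, where each $f_z$ is balanced and $|f_z|\le C\rho(z)\mathbf 1\{|x-z|\le1\}E(y-x)$.
- A function is *small* if it is bounded in absolute value by $C\ell^{-2}\rho(x)[E(y-x)+\rho(y)]$.
- The *circulation* in a coordinate direction $e$ is defined as follows. The uniform shift $U$ gives $\partial_e\rho(z)=\sum_{l=0}^{L-1}\chi(z-le)$ for a function $\chi$ with $|\chi|\le C\ell^{-2}\rho$. Put $a_l=\psi_{z+le}$ for $0\le l\le L$, $a_{L+1}=\rho$ and $a_{L+2}=a_0$. The circulation is $\int\chi(z)g_z\,dz$, where $g_z=\sum_{l=0}^{L+1}a_l\otimes(a_l-a_{l+1})$.

The circulation is balanced. Its terms with $l\ge L$ are small, so it differs by a small function from

$$\int\partial_e\rho(z)\,\psi_z\otimes(\psi_z-\psi_{z+e})\,dz.\tag{5}$$

**Lemma 3.** *If $f$ is local, or small and balanced, or a circulation, then $\|f\|_*^2\le C\Omega$.*

*Proof:* Let $\mathcal C=\{z:m\rho(z)\ge1\}$. Then $|\mathcal C|\le\Omega$ and $m\int_{\mathcal C^c}\rho\le\Omega$.

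*Local functions.* By (3) and (4), the part with $z\notin\mathcal C$ contributes at most $C\int m\rho\,\mathbf 1\{m\rho\le C\}\le C\Omega$. For the rest, take

$$\Phi=\int_{\mathcal C}f_z(X_1,Y_1)\psi_z(x_2)\psi_z(y_2)\,dz,$$

and obtain $\Phi'$ by exchanging $Y_1$ and $Y_2$. Balance gives $\Phi_{(1)}=\int_{\mathcal C}f_z\,dz$ and $\Phi'_{(1)}=0$. For each $z$, both integrands have bounded norm by (3), since $2/30>1/18$. Only $z$ within distance one of $x_1$ contribute, so $\|\Phi\|^2+\|\Phi'\|^2\le C|\mathcal C|$. Now apply Lemma 2.

*Small balanced functions.* Put $f^{\rm out}=f\mathbf 1\{x\notin\mathcal C\}$ and $o(Y)=\int f^{\rm out}dX$. Then $|o|\le C\ell^{-2}\rho$ and $\int|o|\le C\ell^{-2}\int_{\mathcal C^c}\rho$. The function $f^{\rm out}-\rho\otimes o$ is balanced, and it contributes at most $C\Omega$ by (4).

For the balanced remainder $f'$, take $\Phi=f'(X_1,Y_1)\rho(x_2)\rho(y_2)$ and again exchange $Y_1$ and $Y_2$. The second term of (3) gives

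$$\|\Phi\|^2+\|\Phi'\|^2\le C\ell^4\int\frac{f'^2}{\rho\otimes\rho}\le C(1+|\mathcal C|),$$

and Lemma 2 applies.

*Circulations.* Let $\mathcal C'=\{z:m\rho(z)\ge\ell^2\}$. Consider first the part with $z\notin\mathcal C'$. Its terms $\psi\otimes\psi$ sum to at most $C\ell^{-1}\rho(x)E(y-x)$, and they vanish unless $m\rho(x)\le C\ell^2$. Its other terms are at most

$$C\ell^{-2}\rho(x)\rho(y)\Big[\mathbf 1\{m\rho(x)\le C\ell^2\}+\mathbf 1\{m\rho(y)\le C\ell^2\}+\int_{\mathcal C'^c}\rho\Big].$$

By (4), this part contributes at most $C\ell^{-2}\int m\rho\,\mathbf 1\{m\rho\le C\ell^2\}\le C\Omega$.

If $\mathcal C'$ is nonempty, then $m\ge\ell^2\ge L+2$. We apply Lemma 2 to the integrals, against $\chi(z)\,dz$ over $\mathcal C'$, of

$$\Phi^z=\prod_{l=0}^{L+1}a_l(x_l)a_l(y_l)\qquad\text{and}\qquad\Phi'^z=\prod_{l=0}^{L+1}a_l(x_l)a_{l+1}(y_l).$$

For either product, let $\Gamma(z,z')$ be the sum of all inner products, in the norm $\|\cdot\|$, between a one-pair factor at $z$ and a one-pair factor at $z'$. The factors are probability densities, so $\langle\Phi^z_{(k)},\Phi^{z'}_{(k)}\rangle\le\Gamma^k$, and likewise for $\Phi'$.

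Let $\mathcal T_z$ be the $2$-neighborhood of the segment $z+[-L,L]e$, which has volume at most $C\ell$. By (3):

- two factors $\psi\otimes\psi$ give at most $C/\rho(z)$, and they overlap for at most $C\ell$ pairs of indices, and only if $z'\in\mathcal T_z$;
- two factors $\psi\otimes\rho$, or two factors $\rho\otimes\psi$, give at most $C\ell^2\mathbf 1\{|z-z'|\le2\}/\rho(z)$;
- all remaining inner products sum to at most $C\ell^2$.

Thus, for $z,z'\in\mathcal C'$,

$$\Gamma\le C\ell^2+C\,\frac{\ell\,\mathbf 1\{z'\in\mathcal T_z\}+\ell^2\mathbf 1\{|z-z'|\le2\}}{\rho(z)}\le Cm.$$

Since $(m)_k\ge(m/e)^k$, we have $m^2\sum_{k\ge2}\Gamma^k/(k!(m)_k)\le C\Gamma^2$. Lemma 2 bounds the contribution by

$$C\ell^{-4}\iint_{\mathcal C'\times\mathcal C'}\rho(z)\rho(z')\,\Gamma(z,z')^2\,dz\,dz'\le C(1+|\mathcal C'|)\le C\Omega.\qquad∎$$

*Proof of Proposition 1:* The score of $\mathcal D$ is $\mathbb E[\sum_iq_{\sigma_i}(\xi_i)/p_{\sigma_i}(\xi_i)\mid\mathcal D]$, where

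$$q_\sigma=(1-\eta)\frac{\sigma}{2v}\,\rho(x)\big[\Delta\phi_\sigma(y-x)-\Delta\rho*\phi_\sigma(y)\big].$$

Let $q(X,Y)$ be $q_\sigma$ evaluated at $\sigma=v(10+u'-u)$. This function is balanced. Replacing each $q_{\sigma_i}$ by $q$ changes the sum by terms that are centered and independent given the marks. Each has second moment at most $C/m$, because $\|\partial_\sigma q_\sigma\|\le C$ uniformly and $\mathbb E(r_i/m-u_i)^2\le C/m$. The information is therefore at most $2\|q\|_*^2+C$.

Write $f\equiv g$ if $f-g$ is a sum of local and small functions. Let $H=(1-\eta)\frac\sigma{2v}\phi_\sigma(y-x)$ with $\sigma=v(10+u'-u)$, and let $H_z=\psi_z(x)H$. By (2), $q\equiv\rho(x)\Delta_yH$.

Fix a coordinate direction $e$, and take all derivatives along it. We have

$$\rho(x)\partial_y^2H=-\int\partial_x\partial_y\big(\rho(x)H_z\big)\,dz+\rho'(x)\partial_yH\ \equiv\int\rho'(z)\,\partial_yH_z\,dz.$$

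Put $B_z(Y)=\int H_z\,dX$. The function $\partial_y(H_z-\psi_z\otimes B_z)$ is balanced, so the last integral is $\equiv\int\rho'(z)\,\psi_z\otimes\partial_yB_z\,dz$.

Next, let $b=\int B_z\,dY$, which is a bounded constant, and let $\zeta_z=B_z-b\int_0^1\psi_{z+te}\,dt$. Then $\int\zeta_z\,dY=0$ and

$$\partial_yB_z=b(\psi_z-\psi_{z+e})+\partial_y\zeta_z.$$

Integration by parts in $z$ gives

$$\int\rho'(z)\,\psi_z\otimes\partial_y\zeta_z\,dz=\int\rho''(z)\,\psi_z\otimes\zeta_z\,dz-\int\rho'(z)\,\partial_x\psi_z\otimes\zeta_z\,dz.$$

The first term on the right is small and the second is local. By (5), $\rho(x)\partial_y^2H$ is therefore equivalent to $b$ times the circulation in direction $e$.

Summing over directions expresses $q$ as a local function, plus multiples of $d$ circulations, plus a small function. The small function is balanced because all the other terms are. Lemma 3 completes the proof. ∎

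## IV. CALIBRATION ALGORITHM

In this section, we prove the upper bounds. We use one sensor and drop its index. Let $v=\alpha^2\in[1/4,4]$ and $X_k(t)=\alpha\theta_k(t)+\beta$. Let $\mathcal F_t$ be generated by the initial values and all noises up to time $t$.

The estimator tests a trial value of $v$ by comparing local Fourier coefficients in two time blocks. A heavily read signal could dominate this comparison, so we need a gate that rejects the regions containing one. Our gate uses only counts in large boxes. It therefore does not see the small displacements that we want to measure.

### A. Frames and Cells

For a scale $h\in\{1,2,4,\dots\}$ with $h\le T$, divide time into dyadic blocks of length $h$, truncated at $T$. A *frame* $F=(I,I')$ consists of a block $I$ and the second or third block after it. For $h=1$, we also allow the next block. We require that

$$t_F:=\min I-h\Lambda^{30}\ge0.$$

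The frame *splits* $s<t$ if $s\in I$ and $t\in I'$, in which case $h\le t-s<4h$.

Every pair with $s\ge(t-s)(\Lambda^{30}+1)$ is split by a frame. To see this, take the largest scale at which the two block indices differ by at least two, or take $h=1$ if $t=s+1$. Similarly, any two times in $I\cup I'$ are split by a frame of scale at most $h$ whose blocks lie in $I\cup I'$.

A *cell* is a pair $\gamma=(F,z)$ with $z\in\mathbb Z^d$. It has center $\sqrt h\,z$ and local coordinates $\tilde y=y/\sqrt h-z$.

The following notions are used only in the analysis. The *cluster* of signal $k$ is the set of its readings in $I\cup I'$, and $n_k=n_k^I+n_k^{I'}$ is its size. A signal with $n_k\ge1$ is *near* $\gamma$ if $|\tilde X_k(t_F)|\le\Lambda^{16}$. It is *at home* in $\gamma$ if $z$ is the lattice point closest to $X_k(t_F)/\sqrt h$. Define

$$\Sigma_\gamma=\sum_{k\text{ near}}n_k^2,\qquad S_\gamma=\sum_{k\text{ at home}}n_k^In_k^{I'}.$$

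The following event $\mathcal E$ holds w.h.p. In the coordinates of every frame, each cluster has diameter at most $\Lambda$. Moreover, its signal and its readings stay within $\Lambda^{16}/2$ of $\tilde X_k(t_F)$ from time $t_F$ to the end of the frame.

### B. The Cell Statistic

Put $g(x)=e^{-|x|^2/(2\Lambda^2)}$. For $\omega\in\{1,2\}$, let $a_\omega$ be the function whose convolution with $\mathcal N(0,R/h)$ is $g(x)e^{-i\omega x_1}$. A Fourier transform shows that $a_\omega$ is a modulated Gaussian with covariance $\Lambda^2I_d-R/h$, and that $|a_\omega|\le Cg$. Also let

$$b_\omega(x)=e^{\omega^2R_{11}/(2h)}e^{i\omega x_1}\big(\mathbf 1_{[-3\Lambda^2,3\Lambda^2]^d}*\phi_{\Lambda^2}\big)(x).$$

We set both functions to zero outside $[-4\Lambda^2,4\Lambda^2]^d$, which is a negligible change. For a trial value $u\in[1/4,4]$, and with $t_*=\min I$, define

$$A_\omega=\sum_{s\in I}e^{-u\omega^2(s-t_*)/(2h)}a_\omega(\tilde y(s)),\qquad B_\omega=\sum_{t\in I'}e^{u\omega^2(t-t_*)/(2h)}b_\omega(\tilde y(t)).$$

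To define the gate, let $N_i$ count the readings of the frame in the box $Q_i=20\Lambda^2ie_1+[-5\Lambda^2,5\Lambda^2]^d$. With $p=\Lambda^2$ and $J=\Lambda^5$, put

$$D_j=\sum_{|i|\le p}\varkappa_iN_{i(pJ+j)},\qquad\varkappa_i=(-1)^i\binom{2p}{p+i}\Big/\binom{2p}p,\qquad1\le j\le J.$$

Each $D_j$ uses $Q_0$ with coefficient one. No other box is shared by two of the $D_j$.

For a level $\mu\in\{1,2,4,\dots\}$ with $\mu\le T^3$, set $\lambda=\Lambda^4\sqrt\mu$ and $G=\mathbf 1\{\sum_jD_j^2\le\lambda^2\}$. The cell statistic $Z_\gamma$ is

$$\frac{G\,\operatorname{Re}(A_2B_2-A_1B_1)}{\lambda^2\Lambda^5},\tag{6}$$

clipped to $[-1,1]$.

---

**Algorithm 1** Gain estimation without labels

**Input:** $y(1:T)$ and $R$.

1. For each $u\in T^{-4}\mathbb Z\cap[1/4,4]$, each scale $h$ and each level $\mu$, compute $Z_\gamma$ for the cells of scale $h$.
2. Accept $u$ if $|\sum_\gamma Z_\gamma|\le2\Lambda^{40+20d}(1+\sum_\gamma Z_\gamma^2)^{1/2}$ for every $(h,\mu)$.

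**return** $\hat\alpha=\sqrt{\hat u}$, where $\hat u$ is the smallest accepted value, or $1$ if there is none.

---

The statistic involves only readings with $|\tilde y|\le\Lambda^{12}$. On $\mathcal E$, it is therefore unchanged if we delete the signals that are not near $\gamma$. We analyze this version from now on. At each scale, at most $\Lambda^CT$ cells have a near signal, and $Z_\gamma=0$ for all others.

### C. Analysis of the Cell Statistic

Let $\bar Z_\gamma=\mathbb E[Z_\gamma\mid\mathcal F_{t_F}]$.

**Lemma 4.** *W.h.p., $|Z_\gamma|\le\min\{1,\Sigma_\gamma/\mu\}$. Moreover, up to negligible errors,*

$$|\bar Z_\gamma|\le CT^2|u-v|,\qquad\operatorname{sgn}(u-v)\,\bar Z_\gamma\ge\Lambda^{-C}|u-v|\,\frac{S_\gamma}\mu\,\mathbf 1\{\Sigma_\gamma\le\mu\}.$$

*Proof:* Condition on $\mathcal F_{t_F}$. The clusters are then independent, and each reading is Gaussian with covariance $v\Lambda^{30}I_d+O(1)$ in local coordinates.

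*Step 1: centering.* The contribution of one reading to $A_\omega$ or $B_\omega$ has negligible mean, since the Fourier transforms of both windows are negligible at distance $1/2$ or more from the origin.

Its mean contribution to $D_j$ is a fraction of a difference of order $2p$, with step at most $40\Lambda^9$. Since the $k$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{k!}$, this mean is at most $(C\Lambda^9\sqrt p\,\Lambda^{-15})^{2p}$, which is negligible.

Cluster $k$ contributes at most $Cn_k$ to each statistic. By Hoeffding's inequality, w.h.p.

$$|A_\omega|,\ |B_\omega|,\ |D_j|\le\Lambda\sqrt{\Sigma_\gamma}.\tag{7}$$

This proves the first claim.

*Step 2: w.h.p., the clipping has no effect.* For a near signal, put $\pi_k=\Lambda^{2d}\phi_{v\Lambda^{30}}(\tilde X_k(t_F))$. The density of each of its readings varies by at most a constant factor on $|\tilde y|\le\Lambda^{12}$. Hence, up to negligible errors, cluster $k$ meets a given box with probability at most $C\pi_k$, and lies inside it with probability at least $c\pi_k$. With probability at least $1/2$, it meets none of the boxes in use. Let

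$$\nu=\sum_k\pi_k\min\{1,n_k^2/\lambda^2\}.$$

Suppose first that $\nu\ge\Lambda^{-3}$. We show that $G=0$ w.h.p., following Esseen's method [16]. For $U\sim\mathcal N(0,\lambda^{-2}I_J)$, we have $G\le e^{1/2}\,\mathbb E_Ue^{iU\cdot D}$.

The contribution of cluster $k$ to the vector $D$ is zero with probability at least $1/2$. For each $j$, it is $\varkappa_1n_ke_j$ with probability at least $c\pi_k$, up to a negligible error, and $|\varkappa_1|\ge1/2$. Symmetrizing its characteristic function and multiplying over $k$ gives

$$\mathbb EG\le C\big(\mathbb Ee^{-c\Theta(U_1)}\big)^J,\qquad\Theta(x)=\sum_k\pi_k\big(1-\cos(\varkappa_1n_kx)\big).$$

Now $\mathbb E\Theta(U_1)\ge c\nu$ and $\Theta(x)\le2\nu(1+\lambda^2x^2)$. By the Paley–Zygmund inequality, $\mathbb Ee^{-c\Theta(U_1)}\le1-c\min\{\nu,1\}$. Thus $\mathbb EG\le Ce^{-c\Lambda^2}$.

Suppose next that $\nu<\Lambda^{-3}$. Call a cluster *heavy* if $n_k>\lambda$, and *light* otherwise. The expected number of heavy clusters that meet a box in use is at most $CpJ\Lambda^{-3}=C\Lambda^4$. W.h.p. there are fewer than $J$, and each meets only one box. So some $D_j$ has no heavy readings outside $Q_0$.

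The light parts of $A_\omega$, $B_\omega$ and every $D_j$ have variance at most $Cp\Lambda^{-3}\lambda^2$, and their summands are bounded by $C\lambda$. By Bernstein's inequality, they are at most $\lambda\Lambda^2$ w.h.p. If $G=1$, the box $Q_0$ therefore holds at most $\lambda+\lambda\Lambda^2$ heavy readings. It follows that $|A_\omega|,|B_\omega|\le C\lambda\Lambda^2$, so (6) lies in $[-1,1]$.

*Step 3: the mean.* Expand $\mathbb E[GA_\omega B_\omega]$ over pairs $(s,t)$, and let $k,k'$ be the signals read at these times. If the term is nonzero and the clusters have diameter at most $\Lambda$, then both clusters lie inside $Q_0$. With negligible error, we may therefore replace $G$ by the gate computed with these clusters placed in $Q_0$. The new gate is independent of both clusters.

If $k\ne k'$, the expectation factorizes and is negligible by Step 1.

If $k=k'$, then $a_\omega(\tilde y(s))$ is negligible unless $|\tilde y(s)|\le\Lambda^2$. In that case, the window in $b_\omega(\tilde y(t))$ equals one up to a negligible error. Averaging over $w(s)$, $w(t)$ and the increment of $X_k$ gives

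$$\mathbb E\big[a_\omega(\tilde y(s))\,b_\omega(\tilde y(t))\big]=\mathbb Eg(\tilde X_k(s))\,e^{-v\omega^2(t-s)/(2h)}+\text{negligible}.$$

Let $\bar G_k$ be the probability that the gate passes when cluster $k$ is placed in $Q_0$. Up to a negligible error,

$$\bar Z_\gamma=\frac1{\lambda^2\Lambda^5}\sum_k\bar G_k\sum_{s,t}\mathbb Eg(\tilde X_k(s))\Big[e^{2(u-v)(t-s)/h}-e^{(u-v)(t-s)/(2h)}\Big],$$

where $s\in I$ and $t\in I'$ run over the readings of $k$.

The bracket has the sign of $u-v$, and its magnitude is between $c|u-v|$ and $C|u-v|$. A signal at home has $\mathbb Eg(\tilde X_k(s))\ge\Lambda^{-C}$. If $\Sigma_\gamma\le\mu$, then (7), applied to the other clusters, gives $\bar G_k\ge1/2$. Both bounds on $\bar Z_\gamma$ follow. ∎

For a scale $h$ and a level $\mu$, let $P(h,\mu)=\mu^{-1}\sum_\gamma S_\gamma\mathbf 1\{\Sigma_\gamma\le\mu\}$, where the sum is over the cells of scale $h$.

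**Lemma 5.** *W.h.p., for all $(h,\mu)$ and with $Z_\gamma$ evaluated at $\hat u$,*

$$|\hat u-v|\,P(h,\mu)\le\Lambda^C\Big(1+\sum_\gamma Z_\gamma^2\Big)^{1/2}.\tag{8}$$

*Proof:* Fix $u,h,\mu$. Classify the cells by the position of $I'$ relative to $I$, the index of $I$ modulo $2\Lambda^{30}$, and $z$ modulo $3\Lambda^{16}$. There are at most $\Lambda^{31+17d}$ classes.

Within a class, distinct frames have disjoint spans $[t_F,\max I']$. Distinct cells of one frame have disjoint sets of near signals, so they are independent given $\mathcal F_{t_F}$.

We use a standard self-normalization argument [17]. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, each class satisfies

$$\mathbb E\exp\Big(\vartheta\sum(Z_\gamma-\bar Z_\gamma)-\vartheta^2\sum Z_\gamma^2\Big)\le1,\qquad|\vartheta|\le1/2.$$

Apply Markov's inequality for $\vartheta=\pm2^{-i}$ with $1\le i\le\Lambda^2$. Choosing $|\vartheta|$ of order $(1+\sum Z_\gamma^2)^{-1/2}$ shows that w.h.p. the deviation of the class is at most $C\Lambda^2(1+\sum Z_\gamma^2)^{1/2}$. Summing over classes, we obtain w.h.p., for all $u,h,\mu$,

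$$\Big|\sum_\gamma(Z_\gamma-\bar Z_\gamma)\Big|\le\Lambda^{40+20d}\Big(1+\sum_\gamma Z_\gamma^2\Big)^{1/2}.$$

By Lemma 4, the grid point closest to $v$ has $|\sum\bar Z_\gamma|\le1$, so it is accepted. Any accepted value has $|\sum\bar Z_\gamma|\le3\Lambda^{40+20d}(1+\sum Z_\gamma^2)^{1/2}$. The lower bound in Lemma 4 now gives (8). ∎

### D. Every Schedule Has an Informative Scale

Let $\mu_0$ be the smallest power of two that is at least $\max\{1,K^{1+d/2}T^{-d/2}\}$. Define

$$\Psi=\sum_\gamma\frac{S_\gamma}{\mu_0+\Sigma_\gamma},$$

where the sum is over the cells of all scales.

**Lemma 6.** *Suppose that $K\le T/\Lambda^{31}$. W.h.p., $\Psi\ge\Lambda^{-C}T/\mu_0$, and the cells of each scale satisfy $\sum_\gamma\min\{1,\Sigma_\gamma/\mu_0\}\le\Lambda^C\Psi$.*

*Proof:* We work on $\mathcal E$. Fix a cell $\gamma$ of scale $h$ with $\Sigma_\gamma\ge1$. Let $\mathcal B_i$ be the set of signals read in its frame with $|\tilde X_k(t_F)|\le i\Lambda^{17}$, and put

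$$\Sigma^i=\sum_{k\in\mathcal B_i}n_k^2,\qquad P^i=\sum_{k\in\mathcal B_i}\binom{n_k}2,\qquad k_\gamma=|\mathcal B_{3\Lambda}|.$$

Since $1\le\Sigma^1$ and $\Sigma^i\le T^2$, some $1\le i\le3\Lambda$ satisfies $\Sigma^{i+1}\le2\Sigma^i$. Fix this $i$. The inequality $n^2\le1+4\binom n2$ gives $\Sigma^i\le k_\gamma+4P^i$.

Let $\Psi_\gamma$ be the part of $\Psi$ coming from cells that have scale at most $h$, blocks inside $I\cup I'$, and center within $\sqrt h\Lambda^{19}$ of the center of $\gamma$. Each cell occurs in at most $\Lambda^C$ of these parts, so $\sum_\gamma\Psi_\gamma\le\Lambda^C\Psi$.

Each pair of readings in a cluster of $\mathcal B_i$ is counted by $S_{\gamma'}$ for one of these cells $\gamma'$. On $\mathcal E$, every signal near that cell belongs to $\mathcal B_{i+1}$, so $\Sigma_{\gamma'}\le2\Sigma^i$. Therefore

$$\Psi_\gamma\ge\frac{P^i}{\mu_0+2\Sigma^i}\ge\frac{P^i}{\mu_0+2k_\gamma+8P^i}.\tag{9}$$

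The first inequality in (9) implies

$$\min\Big\{1,\frac{\Sigma_\gamma}{\mu_0}\Big\}\le\frac{2\Sigma^i}{\mu_0+\Sigma^i}\le\frac{2k_\gamma}{\mu_0}+16\Psi_\gamma.$$

At each scale, $\sum_\gamma k_\gamma\le\Lambda^CT$. The second claim of the lemma thus follows from the first.

To prove the first claim, divide $(T/2,T]$ into intervals of length $2K$. In each complete interval, at least $K$ readings have an earlier reading of the same signal in that interval. Link each of them to the latest such reading. This gives at least $T/5$ links.

Each link is split by a frame with $h<2K$ and $t_F\ge T/4$. Assign the link to one such frame, and to the home cell of its signal. Let $r_\gamma$ be the number of links assigned to $\gamma$. Links join successive readings, so a signal contributes at most one link to a frame. Hence $r_\gamma\le\min\{k_\gamma,P^i\}$.

Each of these frames involves at most $4K$ signals. Their positions at time $t_F$ are independent, with densities at most $CT^{-d/2}$. Given the position of a linked signal, the expected number of the others within distance $\sqrt h\Lambda^{19}$ is at most $\Lambda^C\mu_0$. By Chernoff's bound, w.h.p. $k_\gamma\le\Lambda^C\mu_0$ whenever $r_\gamma\ge1$.

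Now (9) gives $\Psi_\gamma\ge\Lambda^{-C}r_\gamma/\mu_0$. Summing over $\gamma$ proves the first claim. ∎

### E. Error of the Algorithm

Since $\hat\alpha$ is bounded and $|\hat\alpha-\alpha|\le|\hat u-v|$, it suffices to bound $|\hat u-v|^2$ w.h.p.

*Proof of the upper bound in Theorem 1:* The bound is trivial if $K>T/\Lambda^{31}$. Otherwise, assign each cell to the smallest level that is at least $\mu_0+\Sigma_\gamma$. This gives

$$\Psi\le2\sum_h\sum_{\mu\ge\mu_0}P(h,\mu).$$

Hence some pair $(h,\mu)$ with $\mu\ge\mu_0$ has $P(h,\mu)\ge\Psi/\Lambda^3$. For this pair, Lemmas 4 and 6 give $\sum Z_\gamma^2\le\Lambda^C\Psi$. By (8) and Lemma 6,

$$|\hat u-v|^2\le\Lambda^C\,\frac{1+\Psi}{\Psi^2}\le\Lambda^C\,\frac{\mu_0}T\le\Lambda^C\Big[\frac1T+\Big(\frac KT\Big)^{1+d/2}\Big].\qquad∎$$

*Proof of the upper bound in Theorem 2:* We may assume that $M\ge\Lambda^{31}$. Use $h=1$ and $\mu=4$, so that every cell has $\Sigma_\gamma\le\mu$. Let $M'$ count the frames whose two readings come from the same signal. Then $M'\ge M/2$ and $P(1,4)=M'/4$.

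A cell has $Z_\gamma\ne0$ only if both readings lie in its box $Q_0$. Thus $\sum Z_\gamma^2\le\Lambda^C(M'+Y)$, where $Y$ counts the frames whose readings come from different signals and are within distance $10\sqrt d\Lambda^2$.

Given $\mathcal F_r$, a frame ending at time $t>r$ is counted by $Y$ with probability at most $\Lambda^C(t-r)^{-d/2}$. So the conditional expected count after any time is at most $b=\Lambda^C(1+T^{1-d/2})$. At most three frames end at each time. Applying Markov's inequality at successive stopping times gives $\mathbb P(Y\ge j(2b+3))\le2^{-j}$. Take $j=\Lambda^2$. Then (8) gives, w.h.p.,

$$|\hat u-v|^2\le\Lambda^C\,\frac{M'+T^{1-d/2}}{M'^2}\le\Lambda^C\Big[\frac1M+\frac{T^{1-d/2}}{M^2}\Big].\qquad∎$$

## V. CONCLUSION

We have determined, up to logarithmic factors, how far the stickiness condition of [1] can be relaxed when a gain is estimated from Gaussian random-walk signals. Nearly $T$ signals can be handled with no stickiness, but the known-cluster error is attainable in the worst case only up to $T^{d/(d+2)}$ signals. With arbitrarily many scalar signals, the threshold for consistency is $T^{1/4}$ repeats.

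The lower bounds carry over to any class of dynamic models that contains (1). They use a least favorable library and sensors that move together, so other libraries or independently moving sensors may allow smaller errors. The upper bounds are proved only for random walks and for schedules that do not depend on the signal values. We have treated the offsets as nuisance parameters. The logarithmic factors in Algorithm 1 are large, and its role is to establish the rates.

For future research, it would be of interest to find the exact logarithmic factors, to treat nonlinear dynamics, and to allow a sensor's movements to depend on what it measures.
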